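# Adding Cost Constraints to Integral Flows: An Approximation Scheme That Meets One Budget Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-cost flow problem asks for a flow that is cheapest under one measure and stays within a budget under another. Karger and Plotkin gave a fast approximation scheme for fractional flows. For integral flows the problem is NP-hard, and it includes the budgeted assignment problem and the problem of finding $k$ disjoint paths of bounded total delay. The approximation schemes previously known for these problems either exceed the budget or require $k$ to be a constant.

We give a randomized polynomial-time approximation scheme for integral two-cost flow with nonnegative costs and arbitrary integer capacities. For every fixed $\epsilon>0$, it finds an integral flow that meets all demands, all capacities and the budget exactly, and whose cost is at most $1+\epsilon$ times the optimum. When capacities are given in unary, any fixed number of further nonnegative cost constraints can be added, each satisfied to within $1+\epsilon$. The exponent of the running time is a large polynomial in $1/\epsilon$ and the number of costs, but does not depend on the value of the flow.

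# 1 Introduction

## 1.1 The Problem

In the *integral two-cost flow problem* we are given a directed network with integer capacities and supplies. Each arc has a nonnegative integer *cost* and an unrelated integer *length*, both written in binary. We seek the cheapest integral flow whose total length is at most a given bound $L$. A flow of value one gives the restricted shortest path problem. Unit capacities and value $k$ give the $k$ disjoint restricted shortest paths problem. A bipartite network gives the assignment problem with a budget.

Karger and Plotkin [9] showed how to add cost constraints to a convex problem at little expense, and obtained an $\tilde O(\epsilon^{-3}mn)$-time approximation scheme for fractional two-cost flow. Their method averages solutions, and so does not preserve integrality. The fractional optimum can be far below the integral one even for a single path.

For integral problems, one would like to keep the budget exactly and lose only a factor $1+\epsilon$ in cost. Hassin [8] achieved this for paths, and Ravi and Goemans [14] for spanning trees. Berger, Bonifaci, Grandoni and Schäfer [2] achieved it for maximum-weight matchings, and several budgets are treated in [4, 6]. The matching algorithms depend on the freedom to leave some vertices unmatched, which we do not have when demands must be met.

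Three kinds of results are known for integral flows with unit capacities.

- Rounding both measures and applying the exact matching algorithm of Mulmuley, Vazirani and Vazirani [12] gives a randomized fully polynomial scheme, as in Papadimitriou and Yannakakis [13]. Unless the lengths are polynomially bounded, it may exceed $L$ by a factor $1+\epsilon$.
- For $k$ disjoint paths, Guo, Liao, Shen and Li [7] obtain cost ratio $2+\epsilon$ in polynomial time while exceeding $L$ by a factor $1+\epsilon$. They obtain ratio $2$ without exceeding $L$ in pseudopolynomial time.
- A recent paper [16] gives a fully polynomial scheme that respects $L$ for every *fixed* $k$. The exponent in its time bound is $O(k^4)$.

For general $k$, we know of no earlier polynomial-time algorithm that respects $L$ and has a ratio below $2$.

Our main result is a randomized polynomial-time approximation scheme for integral two-cost flow that respects $L$, with no restriction on capacities or flow value (Theorem 3.2). Lengths may be negative. With unary capacities, the scheme handles any fixed number $q$ of nonnegative costs, each to within $1+\epsilon$ (Theorem 2.7). On inputs of size $I$ it takes time $I^{(q/\epsilon)^{O(1)}}$. It is therefore a result on approximability and not a practical algorithm. For fixed $k$, the scheme of [16] has a better dependence on $\epsilon$.

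## 1.2 Adding an Exact Constraint

Costs can be rounded to small integers, and exact matching then handles them. The difficulty lies in the lengths, which cannot be rounded. For ordinary minimum-cost flow the remedy is scaling [5]: vertex potentials make the relevant reduced lengths small, and one more bit is resolved. With a budget such potentials need not exist. The residual graph of an optimal solution can contain extremely negative cycles that are too expensive to use.

However, a nearly optimal flow has no *cheap* cycle that is very negative. If it had one, we could add that cycle at an extra cost of $\epsilon$ and be done. This yields potentials that are valid locally. To find them we add a multiple of the cost to the length before minimizing, which forces the minimizing walks to be cheap. This is the device that Karger and Plotkin use to bound the width of their oracle's answers.

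Local potentials suffice as long as the difference between our flow and an optimal flow $x^*$ can be covered by cheap closed walks of nearly zero length. In that case we can patch the potentials together, changing from one to another on only a constant number of arcs of the difference. We guess those arcs and call exact matching to gain precision.

At the next scale the cover may cease to exist. The central step is to show that there is then a cut on which our flow and $x^*$ differ in only a constant number of arcs, and which leaves a constant amount of the cost of $x^*$ on each side. We guess $x^*$ on this cut and start again. Since $x^*$ has bounded cost, this happens a constant number of times, *however many scales there are*.

Several ingredients are borrowed. Ball carving with exponentially distributed radii follows Linial and Saks [11] and Bartal [1]. Balls in round-trip distance appear in Roditty, Thorup and Zwick [15], and cutting at a random distance is the region growing of Leighton and Rao [10]. Bernstein, Nanongkai and Wulff-Nilsen [3] combined low-diameter decompositions with scaling to handle negative lengths in shortest paths.

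# 2 Integral Flow With Budgets

## 2.1 Definitions and notation

Let $G=(V,E)$ be a directed multigraph with $n\ge2$ vertices, $m$ arcs and no self-loops, and let $b\in\mathbb Z^V$. In this section capacities are one; unary capacities are modeled by parallel arcs. A *flow* is a vector $x\in\{0,1\}^E$ with net outflow $b_v$ at every vertex $v$.

In the *integral flow with budgets (IFB)* problem we are given nonnegative cost vectors $c^1,\dots,c^q$, budgets $B_1,\dots,B_q$, lengths $\ell\in\mathbb Z^E$ and an integer $L$. We assume that some flow $x^*$ satisfies

$$c^j(x^*)\le B_j\quad(1\le j\le q),\qquad \ell(x^*)\le L,$$

and we fix one such flow for the analysis. The goal is a flow of length at most $L$ that nearly meets the other budgets. If $B_j=0$, we delete the arcs with $c^j_e>0$ and set $B_j=1$.

Let $0<\epsilon\le1$. We use the following constants, which depend only on $q$ and $\epsilon$:

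$$
\begin{gathered}
T=\frac{\epsilon}{200},\qquad \Gamma=q+2,\qquad K=\frac{64\Gamma^2}{T^2},\qquad
T'=\frac{\epsilon}{10},\qquad \Gamma'=6K,\qquad K'=\frac{64\Gamma'^2}{T'^2},\\
H=4K',\qquad \delta=\frac T{16},\qquad \eta=\frac{\delta^2}{4(q+1)},\qquad
J=\Big\lceil\frac{6H}{\eta}\Big\rceil,\qquad \gamma=\frac{\delta}{20(J+1)}.
\end{gathered}
$$

**Rounding the costs.** Let $N=\lceil m/\gamma\rceil$ and $A=N+m$. Replace each $c^j_e$ by $(\lfloor Nc^j_e/B_j\rfloor+1)/A$. Costs are now positive multiples of $1/A$, and $m/A\le\gamma$.

Call a flow *feasible* if all its rounded costs are at most $1$. Call it *acceptable* if they are at most $1+\epsilon$ and its length is at most $L$. The flow $x^*$ is feasible. An acceptable flow has original costs at most $(1+\epsilon)(1+\gamma)B_j\le(1+3\epsilon)B_j$, so it suffices to find one.

**Subproblems.** A *subproblem* fixes the values of some arcs and leaves the others *free*. It is *correct* if the fixed values agree with $x^*$. Within a subproblem we consider only flows that take the fixed values.

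The *weight* of an arc is $\sum_jc^j_e$. The flow $x^*$ has weight at most $q$, so it uses at most $q/\gamma$ arcs of weight above $\gamma$. We try every choice of these arcs and fix all arcs of weight above $\gamma$ accordingly. One of the resulting *initial subproblems* is correct, and from now on every free arc has weight at most $\gamma$.

**Residual graphs.** Let $y$ be a feasible flow. Its residual graph $G_y$ has one arc for each free arc $e$.

- If $y_e=0$, it is $e$ itself, with its own length and weight.
- If $y_e=1$, it is the reverse of $e$, with length $-\ell_e$ and weight $1/A$.

We write $\ell$ and $w$ for lengths and weights in $G_y$. For a flow $x$, we identify $x-y$ with the set of residual arcs on which $x$ and $y$ differ. This set is an arc-disjoint union of simple directed cycles. If $x$ is feasible, then

$$w(x-y)\le q+m/A\le q+1.\tag{1}$$

A *loop* is a closed walk in $G_y$ of weight at most $\epsilon$. Weights are positive multiples of $1/A$, so a loop has at most $A$ arcs. Shortest walks under a weight bound of at most $\epsilon$ can be found by dynamic programming, whatever the signs of the lengths.

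Let $\kappa=1/(2mA)$ and $\xi=\kappa/(2A)$. Given a *scale* $\mu>0$, the *size* of a walk $W$ is

$$\sigma(W)=w(W)+\ell(W)/\mu .$$

We call $y$ *$\mu$-stable* if every loop has length at least $-\kappa\mu$. A nonempty loop has weight at least $1/A\ge2\kappa$, so stability implies

$$0\le w(W)\le2\sigma(W)\qquad\text{for every loop }W.\tag{2}$$

**The oracle.** We use the following result of [12], where unary weights are obtained from $0/1$ weights by subdividing edges. Given a bipartite graph with nonnegative integer edge weights in unary and a target, a randomized polynomial-time algorithm finds a perfect matching of exactly the target weight with probability at least $1/2$, if one exists.

**Lemma 2.1** *Given a subproblem that has a feasible flow, and an integer vector $h$ with $\|h\|_\infty\le Q$, a feasible flow minimizing $h\cdot x$ can be found with probability $1-p$ in time $(AQ)^{O(q)}\log(1/p)$.*

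**Proof:** Remove the fixed arcs, adjusting supplies and budgets. Create a left node for each remaining arc, and $\operatorname{outdeg}(v)-b_v$ right nodes for each vertex $v$. Join the node of $e=(u,v)$ to the nodes of $u$, meaning $x_e=0$, and to the nodes of $v$, meaning $x_e=1$. Perfect matchings describe exactly the flows.

Label each edge with the vector $(Ac^1_ex_e,\dots,Ac^q_ex_e,\;Q+h_ex_e)$. Encode these vectors as integers in a radix exceeding $m(A+2Q)$, so that sums produce no carries. Try all targets, repeating each trial to reduce the failure probability. ∎

## 2.2 Algorithm

**Local potentials.** Let $y$ be $\mu$-stable and let $o$ be a vertex. Let $\mathrm{out}_o(v)$ be the minimum size of a walk from $o$ to $v$ in $G_y$ of weight at most $\epsilon/2$. Define $\mathrm{in}_o(v)$ in the same way for walks from $v$ to $o$, and put

$$\rho_o(v)=\mathrm{out}_o(v)+\mathrm{in}_o(v).$$

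These values are infinite if the walks do not exist. By (2), $\rho_o\ge0$ and $\rho_o(o)=0$.

A *carving of $(y,\mu)$ with radius $R$* is the following random partition of $V$. Let $\beta=4\ln(2n)/R$. For each vertex $o$ in turn, draw $s$ from the exponential distribution of rate $\beta$. The vertices $v$ that are still unassigned and have $\rho_o(v)\le\min(s,R)$ form the cluster with center $o$. Each of them receives the potential $\pi(v)=\mathrm{out}_o(v)$. Every vertex is assigned by its own turn at the latest.

A residual arc is *inner* if its ends lie in one cluster, and *crossing* otherwise. For a residual arc $e=(u,v)$ let

$$g(e)=\ell(e)/\mu+\pi(u)-\pi(v),\qquad r(e)=g(e)+w(e).$$

The algorithm uses three subroutines. The number $t$ of repetitions is a polynomial chosen in the proof of Theorem 2.7.

**Test$(y,\mu)$.** If $\ell(y)\le L$, output $y$ and halt. Otherwise find a loop of minimum length and decompose it into simple cycles. If one of these cycles $C$ has $\ell(y+C)\le L$, output $y+C$ and halt. Otherwise, if $y$ is not $\mu$-stable, abandon the current subproblem.

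Adding a cycle of weight at most $\epsilon$ raises each cost by at most $\epsilon$. Hence every output is acceptable.

**Improve$(y,\mu)$.** Draw $t$ carvings with radius $T$. For each, consider every set $F$ of at most $K$ crossing arcs, each of which lies on a loop of size at most $T$. Restrict attention to the flows $x$ for which $x-y$ consists of $F$ together with inner arcs satisfying $0\le r(e)\le T$. This restriction is a subproblem, and $|g(e)|\le1$ on its free arcs.

Round these values $g(e)$ down to multiples of $\xi/m$. Use Lemma 2.1 to find a feasible $x$ that minimizes the rounded sum over the inner arcs of $x-y$. Retain $x$ if

$$\sum_{e\in x-y,\ e\text{ inner}} r(e)\le K+q+2.\tag{3}$$

Return the retained flow of least length. If there is none, abandon the current subproblem.

**Branch$(y,\mu,p)$.** Here $p$ is a real function on $V$. Give each arc $e=(u,v)$ of $G_y$ the nonnegative distance

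$$d(e)=w(e)+\frac{|\ell(e)+p(u)-p(v)|}{\mu}.\tag{4}$$

There are at most $n^2$ distinct balls $S=\{v:\operatorname{dist}_d(a,v)\le s\}$. For each ball, and each set $F$ of at most $J$ free arcs between $S$ and $V\setminus S$, form a *child* subproblem. It fixes every free arc $e$ between $S$ and $V\setminus S$, in either direction, to $1-y_e$ if $e\in F$ and to $y_e$ otherwise. Solve every child recursively, unless the recursion depth has reached $\lceil q/\gamma\rceil$.

To solve a subproblem we proceed as follows, where $\ell_{\max}=\max(1,\|\ell\|_\infty)$.

1. Find a feasible flow $y$ by Lemma 2.1, and abandon the subproblem if none is found. Set $\mu=A\ell_{\max}/\kappa$. Run Test$(y,\mu)$ and Branch$(y,\mu,0)$.
2. While $\mu\ge1$, perform the following *phase*.
   - (a) Let $y'=\text{Improve}(y,\mu)$, and run Test$(y',\mu/2)$.
   - (b) Draw $t$ new carvings of $(y,\mu)$ with radius $T'$. For each resulting $\pi$, run Branch$(y',\mu/2,\mu\pi)$.
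   - (c) Set $y\leftarrow y'$ and $\mu\leftarrow\mu/2$.

Step (b) needs new carvings because $y'$ may come from a carving that is useless for $x^*$. We need potentials that suit both flows at once.

## 2.3 Analysis

We first check that a nearly optimal flow is stable unless it leads directly to a solution.

**Lemma 2.2** *If $y'$ is feasible and $\ell(y')\le L+\xi\mu$, then either* Test$(y',\mu/2)$ *outputs a flow or $y'$ is $(\mu/2)$-stable.*

**Proof:** Suppose nothing is output. Then every simple cycle in the decomposition of the minimum-length loop has length greater than $L-\ell(y')\ge-\xi\mu$. There are at most $A$ such cycles. So every loop has length at least $-A\xi\mu=-\kappa\mu/2$. ∎

Next we show that near $o$, the function $\mathrm{out}_o$ behaves like an ordinary shortest-path potential.

**Lemma 2.3** *Let $y$ be $\mu$-stable, let $R\le\epsilon/10$, and fix $o$. For $e=(u,v)$ put $r_o(e)=\sigma(e)+\mathrm{out}_o(u)-\mathrm{out}_o(v)$.*

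*(a) If $\rho_o(u)\le\epsilon/8$, then $r_o(e)\ge0$ for every residual arc $e$ leaving $u$.*

*(b) Let $W$ be a loop of size at most $R/4$ that has a vertex with $\rho_o\le R$. Then $r_o$ is nonnegative on $W$ and sums to $\sigma(W)$. The values of $\rho_o$ on $W$ lie in an interval of length $\sigma(W)$, and*

$$\sum_{(u,v)\in W}|\rho_o(u)-\rho_o(v)|\le2\sigma(W).$$

**Proof:** Suppose $\rho_o(u)\le\epsilon/8$. The two walks defining $\rho_o(u)$ form a loop, so by (2) their total weight is at most $2\rho_o(u)\le\epsilon/4$. Either can therefore be extended by a walk $P$ of weight at most $\epsilon/4$ without violating the bound $\epsilon/2$. For such $P$,

$$
\begin{aligned}
\mathrm{out}_o(v)&\le\mathrm{out}_o(u)+\sigma(P)&&\text{if $P$ goes from $u$ to $v$,}\\
\mathrm{in}_o(v)&\le\sigma(P)+\mathrm{in}_o(u)&&\text{if $P$ goes from $v$ to $u$.}
\end{aligned}\tag{5}
$$

A single arc has weight at most $\gamma\le\epsilon/4$, which gives (a).

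For (b), let $u$ minimize $\rho_o$ on $W$. By (2), $w(W)\le R/2\le\epsilon/4$. For any other vertex $v$ of $W$, apply (5) to the two parts of $W$ between $u$ and $v$ and add. This gives

$$\rho_o(v)\le\rho_o(u)+\sigma(W)\le5R/4\le\epsilon/8 .$$

Hence (5) applies at every vertex of $W$. So on each arc $e=(u,v)$ of $W$, both $r_o(e)$ and $\bar r_o(e)=\sigma(e)+\mathrm{in}_o(v)-\mathrm{in}_o(u)$ are nonnegative. Each sums to $\sigma(W)$ around $W$. Finally, $\rho_o(v)-\rho_o(u)=\bar r_o(e)-r_o(e)$. ∎

In particular, $r(e)\ge0$ on all inner arcs of our carvings.

An *$(R,\Lambda)$-cover* of a set $Z$ of residual arcs is a list of loops that together contain every arc of $Z$, each of size at most $R/4$, and of total size at most $\Lambda$.

**Lemma 2.4** *Let $y$ be $\mu$-stable, and let $Z$ have an $(R,\Lambda)$-cover, where $R\le\epsilon/10$ and $\Lambda\ge1$. With probability at least $\frac12(2n)^{-20\Lambda/R}$, a carving with radius $R$ has both of the following properties.*

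*(i) At most $64\Lambda^2/R^2$ arcs of $Z$ are crossing.*

*(ii) Every inner arc of $Z$ has $r(e)\le R$, and these values sum to at most $64\Lambda^2/R^2$.*

**Proof:** Consider the step with center $o$, conditioned on the earlier steps. A level $s\in[0,R]$ *splits* a loop of the cover if the loop has an unassigned vertex with $\rho_o\le s$ and an unassigned vertex with $\rho_o>s$. By Lemma 2.3, the levels that split $W$ form an interval of length at most $\sigma(W)$.

Let $X$ be the set of levels in $[0,R/2]$ that split some loop, and let $|X|$ be its measure. A step *finishes* a loop if it assigns the last unassigned vertex of that loop. Let $f$ be the total size of the loops finished in this step. We define success in two cases.

*Quiet steps: $|X|\le R/4$.* The step succeeds if $s\in[0,R/2]\setminus X$. Then no loop is split, and every loop that a lower level would split is finished. So $f\ge|X\cap[0,s]|$, and

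$$
\mathbb E\big[\mathbf 1_{\text{success}}\,e^{5\beta f}\big]\ \ge\ \int_{[0,R/2]\setminus X}\beta e^{-\beta\,|[0,s]\setminus X|}\,ds\ \ge\ 1-e^{-\beta R/4}\ =\ 1-\frac1{2n}.
$$

*Crowded steps: $|X|>R/4$.* The step succeeds if $s\in[3R/4,R]$ and at most $16\Lambda/R$ arcs of $Z$ have exactly one end with $\rho_o\le s$. By Lemma 2.3, the average number of such arcs over this range of $s$ is at most $2\Lambda/(R/4)$. So the successful levels have measure at least $R/8$, and success has probability at least $(R/8)\beta e^{-\beta R}\ge(2n)^{-5}$.

A loop split by a level in $X$ has $\rho_o\le3R/4$ throughout, so a successful step finishes it. Thus $f\ge|X|>R/4$ and $e^{5\beta f}\ge(2n)^5$. In this case the expectation above is at least $1$.

Each loop is finished only once, so the values of $f$ sum to at most $\Lambda$. Multiplying the conditional expectations over the $n$ steps gives

$$e^{5\beta\Lambda}\Pr[\text{all steps succeed}]\ \ge\ \Big(1-\frac1{2n}\Big)^n\ \ge\ \frac12 ,$$

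which is the claimed probability.

Suppose all steps succeed. Then at most $4\Lambda/R$ of them are crowded, and only these split loops. If an arc of $Z$ is crossing, a loop containing it is split when its first end is assigned. So there are at most $(4\Lambda/R)(16\Lambda/R)$ such arcs, proving (i).

Each loop $W$ meets at most $1+4\Lambda/R$ clusters. By Lemma 2.3, its inner arcs in any one cluster have nonnegative values $r(e)$ with sum at most $\sigma(W)\le R/4$. The total is at most $\Lambda(1+4\Lambda/R)\le64\Lambda^2/R^2$, proving (ii). ∎

For the rest of the analysis we work in a correct subproblem. We use two conditions that refer to $x^*$ and are never tested by the algorithm.

- The pair $(y,\mu)$ is *covered* if $y$ is $\mu$-stable and $x^*-y$ has a $(T,\Gamma)$-cover at scale $\mu$.
- A function $p$ *fits* $(y,\mu)$ if the distances (4) satisfy $\sum_{e\in x^*-y}\min(1,d(e))\le H$.

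The next lemma passes from the first condition to the second at half the scale.

**Lemma 2.5** *Suppose a phase starts with $(y,\mu)$ covered, and the calls to Lemma 2.1 succeed.*

*(a) Each carving in* Improve *yields, with probability at least $\frac12(2n)^{-20\Gamma/T}$, a retained flow of length at most $L+\xi\mu$.*

*(b) Whichever flow $y'$ is returned, each carving in step 2(b) yields, with probability at least $\frac12(2n)^{-20\Gamma'/T'}$, a function $\mu\pi$ that fits $(y',\mu/2)$.*

**Proof:** (a) Suppose the carving satisfies Lemma 2.4 for $Z=x^*-y$. Let $F$ be the set of crossing arcs of $Z$. Each lies on a loop of the cover, so Improve tries this $F$, and $x^*$ is among the flows it allows.

Potentials cancel around cycles. So for every allowed flow $x$, the quantity $\ell(x)/\mu$ equals the sum of $g$ over the inner arcs of $x-y$, plus a term independent of $x$. Rounding lowers this sum by at most $\xi$. Hence the flow $x$ that is found has $\ell(x)\le\ell(x^*)+\xi\mu$. Its sum of $g$ over inner arcs is at most $K+\xi$, so (3) follows from (1).

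(b) We first cover $y'-y$ by loops of $G_y$. For this purpose, clusters and the values $r$ refer to the carving that produced $y'$. The set $y'-y$ has at most $K$ crossing arcs, each on a loop of size at most $T$.

Decompose $y'-y$ into simple cycles and remove the crossing arcs. What remains consists of cycles and at most $K$ paths, each inside one cluster. Measure these by $w+r$. Each arc measures at most $\gamma+T\le2T$. By (1) and (3), the total measure $M$ is at most $K+2q+3\le2K$.

A remaining cycle of measure at most $2T$ is itself a loop, and its size is its sum of $r$. Cut all other cycles and paths greedily into subpaths of measure at most $4T$, all but the last in each having measure at least $2T$. This gives at most $K+M/T$ subpaths.

Let $P$ be a subpath from $u$ to $v$ in the cluster with center $o$. Close it with the walks defining $\mathrm{in}_o(v)$ and $\mathrm{out}_o(u)$. By (2) these have weight at most $2T$ each, so the closed walk has weight at most $8T\le\epsilon$ and is a loop. Its size is

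$$\mathrm{out}_o(u)+\sigma(P)+\mathrm{in}_o(v)=r(P)+\rho_o(v)\le r(P)+T\le5T.$$

All these loops have size at most $5T=T'/4$. Their total size is at most $KT+M+(K+M/T)T\le5K$. Together with the cover of $x^*-y$, they form a $(T',\Gamma')$-cover of $Z=(x^*-y)\cup(y'-y)$.

Now suppose a carving in step 2(b) satisfies Lemma 2.4 for this $Z$, and let $g$ and $r$ refer to that carving. Every arc of $x^*-y'$ is an arc $e$ of $Z$ or the reverse of one. Its distance (4), for $(y',\mu/2,\mu\pi)$, is its weight in $G_{y'}$ plus $2|g(e)|$. If $e$ is inner, then $|g(e)|\le r(e)+w(e)$. At most $K'$ arcs of $Z$ are crossing. Using (1) for each of the three differences,

$$\sum_{e\in x^*-y'}\min(1,d(e))\le K'+(q+1)+2\big(K'+2(q+1)\big)\le4K'=H.\qquad∎$$

It remains to pass from the second condition back to the first. Call a child subproblem *balanced* if it is correct and its ball $S$ has the following property. Some weakly connected component $U$ of the free arcs contains $S$, and each of $S$ and $U\setminus S$ spans free arcs of $x^*$ of total weight at least $\gamma$.

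**Lemma 2.6** *Let $y$ be feasible and $\mu$-stable with $\ell(y)>L$, and let $p$ fit $(y,\mu)$. Then either $(y,\mu)$ is covered, or* Branch$(y,\mu,p)$ *forms a balanced child.*

**Proof:** Decompose $x^*-y$ into simple cycles. Call a cycle *long* if its weight exceeds $\delta$. Arcs have weight at most $\gamma$, so every long cycle can be cut into consecutive *pieces* of weight between $2\gamma$ and $5\gamma$. All reversed arcs together weigh at most $m/A\le\gamma$. Each piece therefore contains arcs of $x^*$ of total weight at least $\gamma$.

Call a piece *good* if its total distance $d$ is at most $\eta/3$. Since $p$ fits, at most $3H/\eta\le J/2$ pieces are not good. Call a vertex where two consecutive good pieces meet a *joint*. All but at most $J$ of the boundaries between pieces are joints. A long cycle has more than $4(J+1)$ pieces, so it has joints, and consecutive joints are at most $5\gamma(J+1)=\delta/4$ apart in weight.

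We can thus cut every long cycle at joints into *segments* of weight between $\delta/4$ and $\delta$. By (1) there are at most $4(q+1)/\delta$ segments in all.

*Case 1: some segment, from $u$ to $v$, has $\operatorname{dist}_d(v,u)>\eta$.* Choose $s$ uniformly in $[\eta/3,2\eta/3]$, and let $S$ be the set of vertices at distance at most $s$ from $v$. The good piece that starts at $v$ lies inside $S$. The good piece that ends at $u$ lies outside $S$, since otherwise $\operatorname{dist}_d(v,u)\le\eta$. Both pieces lie on one cycle, and hence in the component that contains $S$.

An arc $e$ leaves $S$ with probability at most $(3/\eta)\min(1,d(e))$. So for some $s$, at most $3H/\eta$ arcs of $x^*-y$ leave $S$. Equally many enter it. Thus $x^*$ and $y$ differ on at most $J$ arcs of the cut, and the corresponding child is balanced.

*Case 2: every segment can be closed by a return path of distance at most $\eta$.* The return paths have total distance at most $4(q+1)\eta/\delta=\delta$. The closed segments, together with the cycles that are not long, are at most $m$ loops containing all of $x^*-y$. Each has weight at most $2\delta$.

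The potentials $p$ cancel around each loop and around $x^*-y$. Also $\ell(x^*-y)<0$. By (4), the loops therefore have total length at most $\delta\mu$, and total size at most $w(x^*-y)+\delta\le\Gamma$.

By stability, each loop has length at least $-\kappa\mu$. So each has length at most $(\delta+m\kappa)\mu\le2\delta\mu$, and size at most $4\delta=T/4$. Hence $(y,\mu)$ is covered. ∎

Combining the lemmas gives the following theorem.

**Theorem 2.7** *Let an IFB instance of size $I$ have unary capacities, $q$ nonnegative costs and arbitrary integer lengths, and let $0<\epsilon\le1$. Suppose some integral flow has costs at most $B_1,\dots,B_q$ and length at most $L$. Then in time $I^{(2q/\epsilon)^{O(1)}}$, with probability at least $1/2$, one can find an integral flow with costs at most $(1+\epsilon)B_1,\dots,(1+\epsilon)B_q$ and length at most $L$.*

**Proof:** We run the algorithm with $\epsilon/3$ in place of $\epsilon$. Call the processing of a correct subproblem *lucky* if all its calls to Lemma 2.1 succeed and, in every phase that starts covered, each of the two events in Lemma 2.5 occurs for at least one carving. We claim that a lucky processing outputs a flow or forms a balanced child.

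Suppose it does neither. In step 1, every loop has length at least $-A\ell_{\max}=-\kappa\mu$, so $y$ is stable. The function $p=0$ fits, since the distances on $x^*-y$ sum to at most $q+2$. By Lemma 2.6, the first phase starts covered.

If a phase starts covered, Lemma 2.5(a) gives $\ell(y')\le L+\xi\mu$. Lemma 2.2 shows that $y'$ is $(\mu/2)$-stable, and Lemma 2.5(b) supplies a fitting function. By Lemma 2.6, the next phase starts covered too. In the last phase $\mu<2$, so $\xi\mu<1$. Lengths are integers, so $\ell(y')\le L$ and Test outputs $y'$. This contradiction proves the claim.

Now follow a chain of balanced children from the correct initial subproblem. Maintain a partition of $V$ such that no free arc joins two parts, starting with a single part. The ball of a balanced child lies within one part. We divide that part into the ball and the remainder, and each of these spans free arcs of $x^*$ of weight at least $\gamma$. The other parts are unaffected.

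After $i\ge1$ divisions there are $i+1$ disjoint parts, each spanning weight at least $\gamma$ of $x^*$. Hence $i+1\le q/\gamma$, and the chain never reaches the depth limit. If every processing on the chain is lucky, the algorithm outputs an acceptable flow.

Each processing has $O(\log(A\ell_{\max}))$ phases and uses fresh random bits. By Lemmas 2.1 and 2.5, a value $t=I^{(2q/\epsilon)^{O(1)}}$ makes the whole chain lucky with probability at least $3/4$. A carving uses each radius only to choose among at most $n+1$ clusters. Sampling these choices to polynomial precision loses less than $1/4$ in total probability.

Each processing takes time $I^{O(J)}$, apart from recursion, and forms $I^{O(J)}$ children. There are $I^{O(q/\gamma)}$ initial subproblems, and the depth is at most $\lceil q/\gamma\rceil$. The total time is $I^{O(Jq/\gamma)}$, and both $J$ and $1/\gamma$ are polynomial in $q/\epsilon$. ∎

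Every output satisfies the stated bounds, so independent repetitions make the failure probability exponentially small.

# 3 Applications

## 3.1 Two-cost flows with arbitrary capacities

When there is one cost $c$ besides the length, the capacities $u_e$ may be written in binary. We show that it suffices to search near polynomially many fractional flows. Costs in this section are the original nonnegative integers.

We use the standard fact that the difference of two fractional flows is a positive combination of at most $m$ cycles that *conform* to it. Each such cycle is a $\{0,\pm1\}$ circulation whose nonzero entries have the sign of the difference. Adding any part of this combination to the first flow, or subtracting it from the second, again gives a fractional flow.

**Lemma 3.1** *Given $B>0$ and $0<\epsilon\le1$, one can compute $O(m^2/\epsilon)$ fractional flows, in time polynomial in the input size and $1/\epsilon$, with the following property. For every integral flow $x^*$ with $c(x^*)\le B$, there is an integral flow $x$ with $c(x)\le(1+2\epsilon)B$ and $\ell(x)\le\ell(x^*)$ that differs from one of the computed flows by at most $(m+1)m^2/\epsilon+1$ on every arc.*

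**Proof:** Call an arc *cheap* if $c_e\le\epsilon B/m$, and *expensive* otherwise. Reduce the capacity of every expensive arc to at most $\lfloor m/\epsilon\rfloor$, which $x^*$ respects. Let $c'$ equal $c$ on cheap arcs and $0$ on expensive ones. Put $M=m^2/\epsilon$.

To break ties, let $D=1+2\sum_ec_e+\max_eu_e$. Add $(3D)^{-i}$ to the length of the $i$th arc, and call the result $\tilde\ell$. For every nonzero integer vector $v$ with $\|v\|_\infty\le D$, we have $0<|\tilde\ell(v)-\ell(v)|<1$, and so $\tilde\ell(v)\ne0$.

For each multiple $\theta$ of $\epsilon B$ in $[0,(m^2+2)B]$, compute a fractional flow $\bar x_\theta$ that minimizes $\tilde\ell$ subject to $c'\le\theta$, if one exists. These flows form our list.

Let $x^\circ$ minimize $\tilde\ell$ over the fractional flows that agree with $x^*$ on expensive arcs and have $c'\le c'(x^*)$. By linear programming duality, there is a $\lambda\ge0$ such that $x^\circ$ minimizes $\tilde\ell+\lambda c'$ over all fractional flows that agree with $x^*$ on expensive arcs. Let $\hat x$ minimize $\tilde\ell+\lambda c'$ over all fractional flows.

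Decompose $x^\circ-\hat x$ into conforming cycles. A cycle using only cheap arcs can be subtracted from $x^\circ$, so $\tilde\ell+\lambda c'$ is nonpositive on it. Adding all these cycles to $\hat x$ therefore gives another global minimizer $z$. The other cycles have total multiplicity at most $M$, because each uses an expensive arc. Hence $\|z-x^\circ\|_\infty\le M$ and $c'(z)\le(m^2+1)B$.

Since $\lambda\ge0$, the flow $z$ minimizes $\tilde\ell$ subject to $c'\le c'(z)$. Let $\theta$ be the least multiple of $\epsilon B$ that is at least $c'(z)$. Decompose $\bar x_\theta-z$ into at most $m$ conforming cycles. We claim that each such cycle $C$ has $c'(C)>0$ and $\tilde\ell(C)<0$.

Suppose $c'(C)\le0$. The optimality of $z$ gives $\tilde\ell(C)>0$. The optimality of $\bar x_\theta$ then forces $c'(C)<0$ and $c'(\bar x_\theta)=\theta\ge c'(z)$. So some other cycle $C'$ has $c'(C')>0$. The vector $v=c'(C')C-c'(C)C'$ is nonzero, conforming and integral, with $\|v\|_\infty\le D$ and $c'(v)=0$. A small multiple of $v$ can be added to $z$ and subtracted from $\bar x_\theta$. Hence $\tilde\ell(v)=0$, a contradiction. Thus $c'(C)>0$, and the optimality of $\bar x_\theta$ gives $\tilde\ell(C)<0$.

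Reduce the multiplicity of each of these cycles by $M$, stopping at zero, and add what is left to $x^\circ$. No cycle through an expensive arc survives. On any arc that changes, the change is at least $M$ smaller in absolute value than in $\bar x_\theta-z$. Since $\|z-x^\circ\|_\infty\le M$, the new value lies between those of $x^\circ$ and $\bar x_\theta$, so we obtain a fractional flow. By the claim, its $\tilde\ell$-length is at most $\tilde\ell(x^*)$, and its cost is at most $B+\theta-c'(z)\le(1+\epsilon)B$. It is within $(m+1)M$ of $\bar x_\theta$ on every arc.

By the integrality of network flows, we can round each arc up or down to obtain an integral flow $x$ without increasing $\tilde\ell$. Only cheap arcs change, so the cost rises by at most $\epsilon B$. Finally, $\tilde\ell(x-x^*)\le0$ implies $\ell(x-x^*)<1$, and hence $\ell(x)\le\ell(x^*)$. ∎

**Theorem 3.2** *For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm for the integral two-cost flow problem, with nonnegative costs, arbitrary integer lengths, and all numbers in binary. If some integral flow has length at most $L$, then with probability at least $1/2$ the algorithm finds one whose cost is at most $1+\epsilon$ times the minimum.*

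**Proof:** An ordinary minimum-length flow computation on the arcs of zero cost settles whether the optimum is zero. Otherwise, let $B$ range over the powers of $1+\epsilon$ from $1$ to $(1+\epsilon)\sum_ec_eu_e$.

For each flow listed by Lemma 3.1, restrict every arc to the integers that are within its capacity bounds and within the stated distance of that flow. Let $a$ be the vector of lower ends of these ranges. Subtracting $a$ leaves an instance with capacities $O(m^3/\epsilon)$, cost budget $(1+2\epsilon)B-c(a)$ and length bound $L-\ell(a)$. Apply Theorem 2.7 whenever this budget is nonnegative, and return the cheapest flow found.

For the least $B$ that is at least the optimum, one of these instances is solvable. The resulting cost is at most $(1+\epsilon)^2(1+2\epsilon)$ times the optimum. Rescaling $\epsilon$ completes the proof. ∎

## 3.2 Disjoint paths with bounded total delay

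Take unit capacities, send $k$ units from $s$ to $t$, and let the lengths be nonnegative delays. An integral flow decomposes into $k$ arc-disjoint paths and some cycles. Discarding the cycles increases no cost and no delay.

Splitting vertices gives internally vertex-disjoint paths. An undirected edge is modeled by two opposite arcs, and opposite flows are canceled. Theorems 2.7 and 3.2 give the following.

**Theorem 3.3** *The $k$ disjoint restricted shortest paths problem with nonnegative costs and delays has a randomized polynomial-time approximation scheme that meets the bound on total delay exactly, where $k$ is part of the input. This holds for directed and undirected graphs, and for edge-disjoint and vertex-disjoint paths. Any fixed number of further nonnegative cost budgets can be met to within $1+\epsilon$.*

## 3.3 Assignments with budgets

Perfect matchings of a bipartite graph are the integral flows of a network with unit capacities.

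**Theorem 3.4** *Minimum-cost bipartite perfect matching with nonnegative costs and one budget, met exactly, has a randomized polynomial-time approximation scheme. Any fixed number of further nonnegative cost budgets can be met to within $1+\epsilon$.*

Only one budget can be exact in these theorems. Deciding whether a single path meets two budgets is NP-complete, by a reduction from Partition.

A fully polynomial version of Theorem 3.4 would have a further consequence. Give cost one to the red edges of a bipartite graph and cost zero to the others, and take $\epsilon<1/n$. Subtract a large constant from the lengths of the red edges and search over $L$. This would find, in randomized polynomial time, a minimum-weight perfect matching with exactly $k$ red edges when the weights are in binary. As far as we know, that problem is open. We also leave open whether Theorem 2.7 extends to binary capacities when $q\ge2$.

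# References

[1] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. 37th IEEE Symposium on Foundations of Computer Science*, 1996.

[2] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.

[3] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[4] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms*, 2011.

[5] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research*, 15, 1990.

[6] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146, 2014.

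[7] L. Guo, K. Liao, H. Shen, and P. Li. Efficient approximation algorithms for computing $k$ disjoint restricted shortest paths. In *Proc. 27th ACM Symposium on Parallelism in Algorithms and Architectures*, 2015.

[8] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17, 1992.

[9] D. Karger and S. Plotkin. Adding multiple cost constraints to combinatorial optimization problems, with applications to multicommodity flows. In *Proc. 27th ACM Symposium on Theory of Computing*, 1995.

[10] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.

[11] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

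[13] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. 41st IEEE Symposium on Foundations of Computer Science*, 2000.

[14] R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *Proc. 5th Scandinavian Workshop on Algorithm Theory*, 1996.

[15] L. Roditty, M. Thorup, and U. Zwick. Roundtrip spanners and roundtrip routing in directed graphs. *ACM Transactions on Algorithms*, 4, 2008.

[16] Exact algorithms for capacitated $(p,q)$-flexible $s$–$t$ connectivity with nonlinear costs and multiple budgets. Preprint, arXiv:2612.36151, 2026.
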